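# A Linear-Time Approximation Scheme for Multiple-Model Linear Regression on Arbitrary Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple-model linear regression (MMLR) divides $n$ data points with $k$ explanatory variables into at most $M_0$ subsets and fits a linear function to each. Lyu and Li gave a linear-time algorithm for uniformly distributed data that follow linear laws on connected regions. This paper removes every assumption on the data. A randomized algorithm comes within a factor $1+\epsilon$ of the optimal squared error in time $(2/\epsilon)^{(2M_0k)^{O(M_0k)}}n$, and meets a prescribed minimum subset size up to $\epsilon n$. The same method solves least-squares projective clustering in fixed dimension, where general near-linear schemes were known only for small integer coordinates. Under the randomized Exponential Time Hypothesis, a doubly exponential dependence on $M_0+k$ is necessary. The geometric argument also proves a Helly-type conjecture of Gao, Langberg and Schulman.

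## 1 Introduction

Different parts of a large dataset often obey different linear laws. A few linear models can then predict much better than one, while remaining easy to interpret.

Let $DS=\{(x_i,y_i):1\le i\le n\}\subset\mathbb R^k\times\mathbb R$. The Optimal MMLR problem of Lyu and Li [18] asks for at most $M_0$ subsets of size at least $n_0$, each with a linear model, of least total squared error. Their main results (Theorems 5 and 6 of [18]) state an $(\epsilon,\delta)$ guarantee for the coefficients and an expected running time of $O(M_0(n+k^3+k^2/\epsilon^2))$. Without the size bound, the problem is also called clusterwise or switching regression. Its analogue for Euclidean distances to flats is projective clustering.

Earlier algorithms for these problems have three limitations.

1. **Assumptions on the distribution.** The time bound of [18] requires uniform data on a large range that splits into connected regions, each fitted by a linear function. Its sampling analysis treats one such region. It does not compare the error of the computed partition with the optimum.

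2. **A growing exponent of $n$.** For arbitrary data there are exact algorithms [17, 4] and an approximation scheme [9]. Their exponents grow with the number of models and their dimension. Exact projective clustering is W[1]-hard already for lines in the plane [4].

3. **Assumptions on the coordinates.** The near-linear scheme of Varadarajan and Xiao [20, 21] requires integer coordinates of polynomial magnitude. The underlying coresets [10, 19] have size polynomial in the bit length, with an exponent depending on the parameters. For real inputs, small coresets do not exist even for two slabs in $\mathbb R^3$ [14]. Linear or near-linear time was known there in special cases, such as point centres [16], lines [12, 7] and two slabs in $\mathbb R^3$ [14].

The algorithm of this paper builds no coreset. It computes a bounded number of solutions that each ignore part of the data, and then combines their coefficient vectors.

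> **Algorithm 1 (outline).**
> 1. By reweighted sampling, compute *partial solutions*. Each is nearly optimal after omitting some points, and every point is omitted only rarely.
> 2. Extend this list by certain affine combinations of pairs. Do this $m(k+1)$ times, where $m$ is the number of models.
> 3. In each partial solution, give every omitted point to the model that fits it best. Return the best result.

The difficulty is that one omitted point can have an arbitrarily large residual. It is resolved by a dichotomy. If the coefficient vectors occupy few scales, many of them already fit their omitted points well enough. If they occupy many scales, they can be combined in pairs to land in a common hyperplane, which lowers the dimension.

This gives the following results, which to my knowledge are new.

- **Main result (Theorems 4 and 5).** For every dataset, with probability $1-\delta$, a solution of error at most $(1+\epsilon)\mathrm{OPT}$ is found in time
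$$(2/\epsilon)^{(2M_0k)^{O(M_0k)}}\cdot n\log(2/\delta).$$
Its subsets have at least $n_0-\epsilon n$ points. None of the three limitations applies. Corollary 1 gives the same type of result for projective clustering.
- **Lower bounds (Theorem 6 and Proposition 1).** Under standard hypotheses, the dependence on $M_0+k$ must be doubly exponential, and the size bound cannot be met exactly in linear time. So the polynomial dependence stated in [18] for restricted data cannot extend to all data.
- **A Helly-type theorem (Theorem 3).** The conjecture of Gao, Langberg and Schulman [13] on enlarged unions of convex sets, listed as Conjecture 3.6 by Bárány and Kalai [3], is true.

Section 2 defines the problem, and Section 3 develops the sampling and merging theorems. Section 4 presents the algorithm, its analysis and the lower bounds. Section 5 lists open questions. The longer proofs are in the appendices.

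## 2 Preliminaries and Problem Definition

### 2.1 Multiple-Model Linear Regression

Write $[n]=\{1,\dots,n\}$ and assume $k\ge1$. A tuple of $m$ linear models is a point $z=(\beta_1,\dots,\beta_m)\in\mathbb R^d$, where $d=m(k+1)$. The residual
$$r_{ij}(z)=y_i-\beta_j\cdot(1,x_i)$$
is an affine function of $z$. A partition is described by a *labeling* $\sigma:[n]\to[m]$, whose *classes* are the sets $\sigma^{-1}(j)$.

**Definition 1 (Optimal MMLR problem [18]).**

**Input:** A dataset $DS$ and integers $M_0\ge1$ and $1\le n_0\le n$.

**Output:** A number $m\le M_0$, a point $z$, and a labeling $\sigma$ with all classes of size at least $n_0$, minimizing the *cost* $\sum_i r_{i\sigma(i)}(z)^2$. The minimum is denoted by $\mathrm{OPT}$.

The noise model assumed in [18] is not assumed here.

**Definition 2 ($\epsilon$-approximate MMLR problem).**

**Input:** As above, together with $0<\epsilon\le1$.

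**Output:** At most $M_0$ models and a labeling of cost at most $(1+\epsilon)\mathrm{OPT}$, whose classes are nonempty and have size at least $n_0-\epsilon n$.

For $n_0=1$ this is an ordinary $(1+\epsilon)$-approximation, with no constraint relaxed. The guarantee concerns the cost rather than the coefficients. The coefficient version in [18, Definition 4] requires the optimal partition itself, so on arbitrary data it is as hard as exact optimization.

Running times count arithmetic operations, comparisons and uniform random draws.

### 2.2 Standard Facts

All distributions below have finite support.

**(F1) Sign vectors.** Any $v$ affine functions on $\mathbb R^d$ realize at most $\sum_{i\le d}2^i\binom vi\le(2v+1)^d$ sign vectors in $\{-,0,+\}^v$.

**(F2) Hoeffding's inequality.** The mean of $v$ independent copies of a $[0,1]$-valued variable deviates from its expectation by more than $t$ with probability at most $2\exp(-2vt^2)$.

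**(F3) Minimax.** Let $(O_x)_{x\in X}$ be finitely many subsets of a finite set $I$. Suppose that for every distribution $\nu$ on $I$, some $x$ has $\nu(O_x)\le\eta$. Then some distribution on $X$ has $\Pr[i\in O_x]\le\eta$ for every $i\in I$.

**(F4) Nets [15].** Let a set system on $I$ have VC-dimension at most $V\ge1$, let $\nu$ be a distribution on $I$, and let $0<\eta\le1/2$. Then some $O((V/\eta)\log(V/\eta))$ elements meet every set of measure greater than $\eta$.

## 3 Mathematical Foundations

Throughout, $1/\alpha\ge4d$ is an integer and $\rho=1/(1-2d\alpha)$. Thus
$$\frac{1+\alpha}{1-\alpha}\le\rho\le2.$$

A class $\Sigma$ of maps from a finite set $I$ to $[m]$ has *growth $G$*, for an integer $G\ge1$, if it has at most $(2v+1)^G$ restrictions to any $v$ elements. A *partial solution* is a triple $(z,\sigma,O)$ with $z\in\mathbb R^d$, $\sigma\in\Sigma$ and $O\subseteq I$. The elements of $O$ are *omitted*.

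For regression, $I=[n]$, and the *cost* of a partial solution is $\sum_{i\notin O}r_{i\sigma(i)}(z)^2$.

### 3.1 Theorem Related to Sampling

In this subsection, $m$ is the number of models in some optimal solution.

The first task is to find a class of small growth that contains an optimal labeling. Lauer [17] uses pairwise classifiers for this purpose. The version below also handles ties and size bounds.

Let $\phi_i\in\mathbb R^E$, with $E=\binom{k+3}2+1$, list the monomials of degree at most two in $(x_i,y_i)$, followed by the index $i$. A *rule* consists of one linear form on $\mathbb R^E$ for each pair $j<j'$ in $[m]$. At point $i$, label $j$ beats $j'$ if this form is negative at $\phi_i$, and $j'$ beats $j$ if it is positive. The rule assigns the label that beats all others, or label 1 if there is none.

Let $\Sigma$ be the class of labelings given by rules, and put $G=m^2(E+1)$.

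**Lemma 1.** *The class $\Sigma$ has growth $G$ and contains an optimal labeling. There is an absolute integer $c_0\ge1$ with the following property. Given at most $v$ weighted points, where $v\ge G$, one can list in time $v^{c_0G}$ a rule for every restriction of $\Sigma$ to them, together with its weighted least-squares models.*

*Proof.* The growth bound is (F1). To list the sign vectors for one pair of labels, insert the points one at a time and test each extension by a linear program in $E$ variables. Solving these programs by brute force, combining the pairs and solving the normal equations takes time $v^{O(G)}$.

Fix an optimal $z$. Among its optimal feasible labelings, choose $\sigma$ maximizing $\sum_i i\,\sigma(i)$. For $j<j'$, put $g_i=r_{ij}(z)^2-r_{ij'}(z)^2$.

Suppose $\sigma(i)=j$ and $\sigma(i')=j'$. Exchanging these labels preserves the class sizes, so $g_i\le g_{i'}$. If equality holds, the choice of $\sigma$ gives $i<i'$. Hence, for small $\xi>0$, a threshold on $g_i+\xi i$ strictly separates the two classes. The difference between $g_i+\xi i$ and the threshold is a linear form in $\phi_i$. ∎

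Let $b=18c_0G+1$, and let $R$ be the largest integer with $R^{9c_0G}\le n$. The following procedure takes a probability vector $w$ on $[n]$ with all $w_i\ge1/(2n)$.

**Trial$(w)$.**

*Step 1.* Draw $R^9$ indices independently from $w$. Write $\widehat{\mathbb E}$ for the average over this sample.

*Step 2.* Consider the rules satisfying $\widehat{\mathbb E}[\mathbf 1\{\sigma(i)=j\}/w_i]\ge n_0-\alpha n/2$ for every $j$. Among them, use Lemma 1 to find $(z,\sigma)$ minimizing $\widehat{\mathbb E}[g_i]$, where $g_i=r_{i\sigma(i)}(z)^2/w_i$. If there is no such rule, return nothing.

*Step 3.* Let $\lambda_0$ be the least $\lambda\ge0$ with $w\{i:g_i>\lambda\}\le R^{-2}$. Return $(z,\sigma,O)$ with $O=\{i:g_i>\lambda_0\}$.

The trials are combined by Clarkson's reweighting method [8], with a large multiplier as in [2].

**Rounds$(N,\delta)$.** Start with $\omega_i=1$ for all $i$, and repeat the following steps $N$ times.

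*Step 1.* Put $w_i=\frac12(\omega_i/\sum_{i'}\omega_{i'}+1/n)$. Run Trial$(w)$ independently $\lceil(4/\alpha)\ln(N/\delta)\rceil$ times.

*Step 2.* Among the results whose labelings have all classes of size at least $n_0-\alpha n$, record one of least cost. If there is none, report failure.

*Step 3.* Multiply $\omega_i$ by $R$ for every $i$ omitted by the recorded result.

**Theorem 1.** *Let $b/\alpha\le N\le R$ and $0<\delta<1$. Then Rounds$(N,\delta)$ takes time $N^{O(1)}n\log(2/\delta)$. With probability at least $1-\delta$, it records $N$ partial solutions such that*

1. *each has cost at most $\rho\,\mathrm{OPT}$;*
2. *each labeling has all classes of size at least $n_0-\alpha n$;*
3. *every point is omitted by at most $b$ of them.*

*Proof.* See Appendix A. ∎

The bound $b$ does not depend on $N$. A number of rounds independent of $n$ therefore makes omissions as rare as desired.

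### 3.2 Theorems Related to Merging

Here $d,m\ge1$ are arbitrary, and $\Sigma$ is any class of growth $G$.

For $A\subseteq\mathbb R^d$ and $\lambda\ge1$, let $K_\lambda(A)$ be the set of finite sums $\sum c_pp$ with $p\in A$, $\sum c_p=1$ and $\sum|c_p|\le\lambda$. For finite nonempty $A$,
$$q\in K_\lambda(A)\iff |\ell(q)|\le\lambda\max_{p\in A}|\ell(p)|\ \text{ for every affine function }\ell. \tag{1}$$
The forward direction is the triangle inequality. For the converse, separate $(q,1)$ from the compact convex set $\lambda\operatorname{conv}\{\pm(p,1):p\in A\}$.

For every nonempty set $B$ of at most $d$ points, fix by Gaussian elimination a basis of the affine functions vanishing on $B$. The *test functions* of a finite set $P$ are the members of these bases for $B\subseteq P$. There are at most $d|P|^d$ of them.

**Definition 3.** Let $\mu$ be a distribution on $\mathbb R^d$.

- A point $q$ is a *$\gamma$-centre* of $\mu$ if, whenever $\mu(A_1\cup\dots\cup A_m)\ge1-\gamma$, some $j$ has $q\in K_\rho(A_j)$.
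- An *$(L,\gamma)$-ladder* consists of a test function $u$ of $\operatorname{supp}\mu$ and sets $W_1,\dots,W_L$, each of mass at least $\gamma$, such that
$$0<|u(p')|\le\alpha|u(p)|\qquad\text{for all }p\in W_a,\ p'\in W_{a'},\ a<a'.$$

**Lemma 2.** *For an integer $L\ge2$, put*
$$J=md+1,\qquad M=(9LdJ^d/\alpha^2)^d,\qquad \theta=\frac1{8JM},\qquad \gamma=\gamma(L)=\frac{\theta^J}{8LdJ^{d+1}}.$$
*If $\mu$ has no $(L,\gamma)$-ladder, then its $\gamma$-centres have mass at least $1/2$.*

*Proof.* See Appendix B. ∎

Grouping points by the scale of their distance to flats is the idea of Edwards and Varadarajan [10]. They bound the number of scales by assuming integer coordinates. The next construction makes use of the opposite case, in which there are many scales.

For $|\zeta|\le\alpha$, the *merge* of $(z,\sigma,O)$ and $(z',\sigma',O')$ is
$$\Big(\frac{z'-\zeta z}{1-\zeta},\ \ \sigma',\ \ O\cup O'\cup\{i:\sigma(i)\ne\sigma'(i)\}\Big). \tag{2}$$
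Its first entry belongs to $K_\rho(\{z,z'\})$. If $u$ is affine and $\zeta=u(z')/u(z)$, then this entry lies in $\{u=0\}$.

Given a finite list $\mathcal L_0$ of partial solutions, define $\mathcal L_1,\dots,\mathcal L_d$ as follows. The list $\mathcal L_{t+1}$ consists of $\mathcal L_t$ and all merges of ordered pairs from $\mathcal L_t$ with $\zeta=u(z')/u(z)$. Here $u$ ranges over those test functions of the first entries of $\mathcal L_t$ for which $u(z)\ne0$ and $|\zeta|\le\alpha$.

The *omission rate* of a distribution on partial solutions is $\max_i\Pr[i\in O]$.

**Theorem 2.** *There is an explicit $\eta=\eta(d,m,G,\alpha)$ with $\alpha^{(2mdG)^{O(d)}}\le\eta\le\alpha$ such that the following holds. Suppose $\mathcal L_0$ carries a distribution of omission rate at most $\eta$. Then there are $\gamma\in(0,1)$ and a distribution on $\mathcal L_d$ such that*

1. *the omission rate is at most $\alpha\gamma$;*
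2. *with probability at least $1/2$, the entry $z$ is a $\gamma$-centre of the law of $z$.*

*Proof.* Put $\eta_{-1}=1$. For $e=0,\dots,d$, define
$$h_e=\lceil12G^2/\eta_{e-1}^2\rceil,\qquad L_e=(3h_e)^G,\qquad \gamma_e=\gamma(L_e),\qquad \eta_e=\frac{\alpha\gamma_e}{L_eh_e}.$$
These formulas give $\ln(1/\eta_e)\le(2mdG)^{O(1)}\big(\ln(1/\eta_{e-1})+\ln(1/\alpha)\big)$. So $\eta=\eta_d$ satisfies the stated bounds.

We prove by induction on $e$ that the conclusion holds whenever $\mathcal L_{d-e}$ carries a distribution $\mu$ of omission rate at most $\eta_e$ whose first entries lie in a flat of dimension at most $e$. The theorem is the case $e=d$. Write $h,L,\gamma$ for $h_e,L_e,\gamma_e$.

If the law of $z$ has no $(L,\gamma)$-ladder, then $\mu$ itself works, by Lemma 2 and $\eta_e\le\alpha\gamma$. This always happens when $e=0$.

Otherwise take a ladder $u,W_1,\dots,W_L$. Let $X\subseteq\mathcal L_{d-e+1}$ consist of the merges, using $u$, of pairs in $\operatorname{supp}\mu$ with $z\in W_a$, $z'\in W_{a'}$ and $a<a'$. Their first entries lie in the old flat and in $\{u=0\}$. Since $u$ does not vanish identically on the old flat, they lie in a flat of dimension at most $e-1$.

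By (F3) and the induction hypothesis, it suffices to prove the following. For every distribution $\nu$ on $I$, some member of $X$ omits a set of $\nu$-measure at most $\eta_{e-1}$.

For each $a$, draw $P_a$ from $\mu$ conditioned on $z\in W_a$. Independently, draw $i_1,\dots,i_h$ from $\nu$. The probability that some $P_a$ omits some $i_t$ is at most $Lh\eta_e/\gamma=\alpha\le1/4$. Since $L>(2h+1)^G$, two of the $P_a$ have labelings that agree on $i_1,\dots,i_h$. So with probability at least $3/4$, the merge of some two of the $P_a$ omits none of $i_1,\dots,i_h$.

If every member of $X$ omitted measure greater than $\eta_{e-1}$, this probability would be at most $\binom L2\exp(-\eta_{e-1}h)$. That is at most $1/2$, because
$$2\ln L=2G\ln(3h)\le2G\sqrt{3h}\le\eta_{e-1}h.$$
This contradiction completes the induction. ∎

The pairing step is a fractional relative of the matchings with low crossing number of Chazelle and Welzl [5].

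Theorem 2 also has a purely geometric consequence. For a convex set $C$, write $C^\epsilon=C+\epsilon(C-C)$.

**Theorem 3 (the Gao–Langberg–Schulman conjecture).** *For $d,m\ge1$ and $0<\epsilon\le1$, there is $h\le(2/\epsilon)^{(2md)^{O(d)}}$ with the following property. Let $\mathcal F$ be a finite family of sets $C_1\cup\dots\cup C_m$, with all $C_j\subseteq\mathbb R^d$ convex. If every $h$ or fewer members have a common point, then all the enlarged sets $C_1^\epsilon\cup\dots\cup C_m^\epsilon$ have a common point.*

*Proof.* See Appendix C. ∎

As with Helly's theorem, the statement extends to infinite families when the convex sets are compact.

## 4 Algorithm and Analysis

### 4.1 Algorithm

The *completion* of $(z,\sigma,O)$ keeps the models $z$ and the labels outside $O$. It gives each $i\in O$ a label $j$ minimizing $|r_{ij}(z)|$.

> **Algorithm 2.** Input: $DS,M_0,n_0,\epsilon,\delta$.
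>
> For each $m=1,\dots,M_0$:
> 1. Put $d=m(k+1)$ and $\alpha=1/\lceil30d^2/\epsilon\rceil$. Take $G,b,R$ from Section 3.1 and $\eta$ from Theorem 2. Put $N=\lceil b/\eta\rceil$.
> 2. If $R<N$, apply Lemma 1 to the whole dataset, take all listed solutions as candidates, and go to the next $m$.
> 3. Let $\mathcal L_0$ be the output of Rounds$(N,\delta)$. On failure, go to the next $m$.
> 4. Compute $\mathcal L_1,\dots,\mathcal L_d$.
> 5. Take the completions of all members of $\mathcal L_d$ as candidates.
>
> Choose a cheapest candidate whose classes all have size at least $n_0-\epsilon n$. Discard its empty classes, refit the others by least squares, and return the result.

Line 2 handles datasets whose size is bounded in terms of the parameters. Line 4 forms every permitted merge, so the algorithm never has to find the ladders or distributions used in Theorem 2.

### 4.2 Analysis

**Theorem 4 (Correctness).** *For every input, Algorithm 2 solves the $\epsilon$-approximate MMLR problem with probability at least $1-\delta$.*

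*Proof.* Consider the value of $m$ used by an optimal solution. If $R<N$, an optimal solution is a candidate by Lemma 1. Otherwise $b/\alpha\le N\le R$, and we condition on the conclusion of Theorem 1.

Outside the omitted set of a merge, the two labelings agree. There, the residual vector of the merge is $(r'-\zeta r)/(1-\zeta)$, where $r$ and $r'$ are the residual vectors of the two parents. Its norm is at most $\rho\max(\|r\|,\|r'\|)$. Hence every member of $\mathcal L_d$ has cost at most
$$U=\rho^{2d+1}\mathrm{OPT}.$$
Its labeling comes from $\mathcal L_0$, so its classes have size at least $n_0-\alpha n$.

The uniform distribution on $\mathcal L_0$ has omission rate at most $b/N\le\eta$. Take $\gamma$ and a random $(z,\sigma,O)\in\mathcal L_d$ as in Theorem 2. Define
$$c_i=\mathbb E\big[r_{i\sigma(i)}(z)^2\,\mathbf 1\{i\notin O\}\big],\qquad\text{so that}\qquad\sum_ic_i\le U.$$

Fix $i$, and let $A_j$ be the set of support points $z$ with $r_{ij}(z)^2\le2c_i/\gamma$. By Markov's inequality, $z$ lies outside $A_1\cup\dots\cup A_m$ with probability at most $\alpha\gamma+\gamma/2\le\gamma$. By Definition 3 and (1), every $\gamma$-centre $q$ therefore satisfies
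$$\min_jr_{ij}(q)^2\le\rho^2\cdot\frac{2c_i}\gamma\le\frac{8c_i}\gamma\qquad\text{for all }i. \tag{3}$$

The omission rate is at most $\alpha\gamma$, so
$$\mathbb E\sum_{i\in O}\frac{8c_i}\gamma\le8\alpha U\qquad\text{and}\qquad\mathbb E|O|\le\alpha n.$$
Each of these two quantities exceeds five times its bound with probability at most $1/5$. The entry $z$ is a centre with probability at least $1/2$. So some member of $\mathcal L_d$ has a centre as its first entry, has $|O|\le5\alpha n$, and has $\sum_{i\in O}8c_i/\gamma\le40\alpha U$.

The completion of this member has classes of size at least $n_0-6\alpha n\ge n_0-\epsilon n$. By (3), its cost is at most $(1+40\alpha)U$. Since $d\ge2$,
$$(1+40\alpha)\rho^{2d+1}\le\frac1{1-(40+2d(2d+1))\alpha}\le\frac1{1-15d^2\alpha}\le\frac1{1-\epsilon/2}\le1+\epsilon.$$
Refitting does not increase the cost. ∎

**Theorem 5 (Time complexity).** *Algorithm 2 runs in worst-case time*
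$$(2/\epsilon)^{(2M_0k)^{O(M_0k)}}\cdot n\log(2/\delta).$$

*Proof.* Since $G=O(m^2k^2)$, Theorem 2 gives $N\le(2/\epsilon)^{(2mk)^{O(mk)}}$. If $R<N$, then $n<N^{9c_0G}$, and line 2 takes time $N^{O(G^2)}$. Line 3 takes time $N^{O(1)}n\log(2/\delta)$.

Count list entries with repetition. Since $N>d$,
$$|\mathcal L_{t+1}|\le|\mathcal L_t|+d|\mathcal L_t|^{d+2}\le|\mathcal L_t|^{d+3},$$
so $|\mathcal L_d|\le N^{(d+3)^d}$. Each merge and each completion takes time $G^{O(1)}n$. Summing over $m$ gives the bound. ∎

All operations are rational, and each merging level multiplies bit lengths by $d^{O(1)}$. On rational data, the bit complexity is therefore a factor of the same form times a fixed polynomial in the input length and $\log(2/\delta)$.

**Corollary 1 (Projective clustering).** *Given any $n$ points in $\mathbb R^{k+1}$, consider choosing $m$ flats of a prescribed dimension at most $k$ to minimize the sum of squared Euclidean distances to the nearest flat. A $(1+\epsilon)$-approximation can be found with probability $1-\delta$ in time $(2/\epsilon)^{(2mk)^{O(mk^2)}}n\log(2/\delta)$. Here an eigendecomposition of a symmetric matrix of order $k+1$ counts as one operation.*

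*Proof.* Describe flat $j$ by an equation $Q_jp=a_j$, where $Q_j$ has orthonormal rows. Let $z$ list all pairs $(Q_j,a_j)$, so that $d\le m(k+1)(k+2)$. Put $r_{ij}(z)=\|Q_jp_i-a_j\|$ for every $z\in\mathbb R^d$.

The proofs of Lemma 1 and Theorems 1, 4 and 5 use three properties of the residuals, all of which hold here. First, $r_{ij}^2$ is quadratic in the data point. Second, $|r_{ij}|$ is the norm of an affine function of $z$. Third, the weighted problem for a fixed labeling can be solved, now by principal component analysis. Run Algorithm 2 in this form with $n_0=1$.

Merged matrices need not have orthonormal rows, but their operator norms are at most $\rho^d\le2$. A merge therefore moves $Q'_j$ by at most $4\alpha/(1-\alpha)\le5\alpha$, so all singular values stay at least $1-5d\alpha$. The distance from $p_i$ to flat $j$ is thus at most $r_{ij}/(1-5d\alpha)$. The total ratio is at most $(1+\epsilon)(1-\epsilon/12)^{-2}\le1+2\epsilon$. Replacing $\epsilon$ by $\epsilon/2$ finishes the proof. ∎

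### 4.3 Lower Bounds

The first lower bound uses the following hypothesis. It follows from the randomized Exponential Time Hypothesis by the reduction of Chen, Huang, Kanj and Xia [6].

**(H)** There is no constant $c$ such that, for every fixed $\kappa$, a bounded-error algorithm detects $\kappa$-cliques in $V$-vertex graphs in time $O(V^c)$.

**Theorem 6.** *Assume (H), and consider rational inputs of length $S$ with $n_0=1$. No bounded-error algorithm finds a solution of cost at most $2^n\,\mathrm{OPT}$ in time $2^{2^{o(M_0+k)}}S^{O(1)}$.*

*Proof.* See Appendix D. ∎

The second lower bound concerns the subset sizes. It uses Erickson's variant of the moment curve [11].

**Proposition 1.** *Fix $k\ge2$. Deciding whether $k+1$ distinct members of a set $T$ of integers sum to zero reduces in linear time to deciding whether $\mathrm{OPT}=0$, with $M_0=2$ and $n_0=k+2$.*

*Proof.* We may assume $|T|\ge2k+3$. Let $x(t)=(t,\dots,t^{k-1},t^{k+1})$. Take the points $(x(t),0)$ for $t\in T$, and one point $(x(t^*),1)$ with $t^*\notin T$. Linear models correspond to polynomials of degree at most $k+1$ without a $t^k$ term.

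If $\mathrm{OPT}=0$, the model of the last point is a nonzero polynomial of this kind with $k+1$ roots in $T$. These roots sum to zero.

Conversely, suppose $t_1+\dots+t_{k+1}=0$. A multiple of $\prod_a(t-t_a)$ fits these $k+1$ points and the last point. The zero model fits the remaining points, of which there are at least $k+2$. ∎

In particular, a linear-time algorithm that met the size bound exactly, with any finite approximation ratio, would solve 3SUM in linear time.

## 5 Conclusion and Future Work

For fixed $M_0$ and $k$, MMLR on arbitrary data can be approximated within $1+\epsilon$ in time linear in $n$ and polynomial in $1/\epsilon$. The running time depends neither on a model of the data nor on the magnitude of the coordinates.

The constants are far too large for practical use, and three questions remain. First, for fixed $\epsilon$, the inner exponent is $O(M_0k\log(2M_0k))$ in Theorem 5, while Theorem 6 excludes only $o(M_0+k)$. Second, it is unknown whether the parameter-dependent factor can be made additive. Third, a deterministic algorithm with the same running time would be of interest.

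# Appendix

## A The Proof of Theorem 1

The hypotheses give $R\ge1/\alpha$, $R\ge8b$ and $n<(R+1)^{9c_0G}\le R^{b-1}$.

**Uniform accuracy of the sample.** Consider two families of $[0,1]$-valued functions of $i$:

- the indicators of the sets $\{i:r_{i\sigma(i)}(z)^2>\lambda w_i\}$, for all $z$, $\lambda$ and $\sigma\in\Sigma$;
- the functions $\mathbf 1\{\sigma(i)=j\}/(2nw_i)$, for all $j$ and $\sigma\in\Sigma$.

For each $j$, the quantity $r_{ij}(z)^2-\lambda w_i$ is a linear form in $(\phi_i,w_i)$. By (F1), each family has at most $(2n+1)^{2G}\le n^{4G}$ members. Moreover $4G\ln n\le4Gb\ln R\le R^3$.

Apply (F2) with $t=\alpha R^{-2}\ge R^{-3}$. Except with probability $4\exp(-R^3)\le\alpha/4$, every sample mean in the two families is within $\alpha R^{-2}$ of its expectation.

**Success of one trial.** Let $(z^*,\sigma^*)$ be optimal, with $\sigma^*\in\Sigma$. Its objective in Step 2 has expectation $\mathrm{OPT}$. By Markov's inequality, it is at most $(1+\alpha)\mathrm{OPT}$ with probability at least $\alpha/(1+\alpha)\ge\alpha/2$. So this event and uniform accuracy hold together with probability at least $\alpha/4$. Assume both.

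Every estimated class size is within $2n\alpha R^{-2}\le\alpha n/2$ of the true size. Hence $\sigma^*$ is eligible in Step 2, and the chosen labeling has classes of size at least $n_0-\alpha n$. Also $\widehat{\mathbb E}[g_i]\le(1+\alpha)\mathrm{OPT}$.

For $0\le\lambda<\lambda_0$, the set $\{g_i>\lambda\}$ has weight greater than $R^{-2}$. Its sample frequency is therefore at least $1-\alpha$ times its weight. It follows that
$$\sum_{i\notin O}r_{i\sigma(i)}(z)^2=\sum_{i\notin O}w_ig_i\le\int_0^{\lambda_0}w\{g_i>\lambda\}\,d\lambda\le\frac{\widehat{\mathbb E}[g_i]}{1-\alpha}\le\rho\,\mathrm{OPT}.$$

A round contains no such trial with probability at most $\delta/N$. A union bound proves claims 1 and 2.

**Omissions.** Let $\Omega=\sum_i\omega_i$. Every recorded set has $w(O)\le R^{-2}$, and so $\sum_{i\in O}\omega_i\le2\Omega/R^2$. A round thus multiplies $\Omega$ by at most $1+2/R$. After $N\le R$ rounds, $\Omega\le8n\le R^b$. A point omitted $t$ times has $\omega_i=R^t$, so $t\le b$. This proves claim 3.

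**Time.** Step 2 of a trial costs at most $R^{9c_0G}\le n$. Sampling and evaluating the rule on all points cost $G^{O(1)}n$. The threshold $\lambda_0$ is found by linear-time weighted selection. There are $N^{O(1)}\log(2/\delta)$ trials. This time bound does not use the optimality of $m$. ∎

## B The Proof of Lemma 2

**Step 1: each test function has few scales.** Call an interval *narrow* if any two of its elements satisfy $|a-a'|\le\alpha|a|$. In particular, $\{0\}$ is narrow. We claim that for each test function $u$ there are at most $2L/\alpha^2$ disjoint narrow intervals that contain $u(p)$ for all $p$ outside a set of mass at most $L\gamma$.

Work inside $\operatorname{supp}\mu$, and let $Y_1=\{u\ne0\}$. As long as $\mu(Y_a)\ge\gamma$, take the largest $\lambda_a$ for which $W_a=\{p\in Y_a:|u(p)|\ge\lambda_a\}$ has mass at least $\gamma$. Then put $Y_{a+1}=\{0<|u|\le\alpha\lambda_a\}$. Since there is no ladder, at most $L-1$ sets $W_a$ arise.

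Each set $\{p\in Y_a:|u(p)|>\lambda_a\}$ has mass less than $\gamma$, and so does the final set $Y_a$. Every other point has $u=0$, or $\alpha\lambda_a<|u|\le\lambda_a$ for some $a$. Cut each interval $\pm(\alpha\lambda_a,\lambda_a]$ into $1/\alpha^2$ equal parts. These parts and $\{0\}$ prove the claim.

**Step 2: cells.** A set of at most $J$ support points has at most $dJ^d$ test functions. A *cell* of this set is obtained by prescribing one of the narrow intervals for each of these functions.

Membership in cells is determined by the signs of at most $4LdJ^d/\alpha^2$ affine functions. By (F1), there are at most $M$ nonempty cells. The points lying in no cell have mass at most $dJ^dL\gamma=\theta^J/(8J)$.

**Step 3: a random process.** Draw $q$ from $\mu$, and let $T_1=\operatorname{supp}\mu$. For $t=1,\dots,J$, draw $b_t$ from $\mu$ conditioned on $T_t$. Let $T_{t+1}$ be the intersection of $T_t$ with the cell of $\{b_1,\dots,b_t\}$ that contains $q$. The process *fails* and stops if $q$ lies in no cell, or if $\mu(T_{t+1})<\theta\mu(T_t)$.

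Before failure, $\mu(T_t)\ge\theta^J$. A history $(b_1,T_2,\dots,T_t,b_t)$ has the same probability for every $q\in T_t$, and probability zero for all other $q$. Given the history, $q$ is therefore distributed as $\mu$ conditioned on $T_t$. So step $t$ fails with probability at most $1/(8J)+M\theta=1/(4J)$, and the process fails with probability at most $1/4$.

By Markov's inequality, the points $q$ whose conditional failure probability is at most $1/2$ have mass at least $1/2$. We show that each such $q$ is a centre.

Let $\mu(A_1\cup\dots\cup A_m)\ge1-\gamma$. Given $q$, the probability that some $b_t$ is drawn outside this union is at most $J\gamma/\theta^J<1/2$. Hence some successful run has every $b_t$ in the union. Since $J=md+1$, one set $A_j$ contains $d+1$ terms of this run. Call them $p_1,\dots,p_{d+1}$, in the order drawn.

**Step 4: elimination.** Suppose $t\le d$ and $q\notin\operatorname{aff}(p_1,\dots,p_t)$. Some test function $u_t$ of $\{p_1,\dots,p_t\}$ vanishes at all these points but not at $q$. Scale it so that $u_t(q)=1$. All later points were drawn from the cell containing $q$, so
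$$|u_t(p_i)-1|\le\alpha\qquad(i>t).$$
In particular, $p_{t+1}\notin\operatorname{aff}(p_1,\dots,p_t)$. The affine hulls thus grow until they contain $q$, and there is a least $e\le d+1$ with $q\in\operatorname{aff}(p_1,\dots,p_e)$.

Write $q=\sum_{i\le e}c_ip_i$ with $\sum c_i=1$, and put $\tau_t=\sum_{i>t}c_i$. Then $\tau_0=1$. Applying $u_t$ gives $|\tau_t-1|\le\alpha\|c\|_1$ for $1\le t<e$. Since $c_e=\tau_{e-1}$ and $c_t=\tau_{t-1}-\tau_t$ for $t<e$,
$$\|c\|_1\le1+2\sum_{t=1}^{e-1}|\tau_t-1|\le1+2d\alpha\|c\|_1.$$
Hence $\|c\|_1\le\rho$, that is, $q\in K_\rho(A_j)$. ∎

## C The Proof of Theorem 3

The initial distribution comes from duality and nets, in the manner of Alon and Kleitman [1].

Take $\alpha=1/\lceil4d(d+1)/\epsilon\rceil$, so that $\rho^{d+1}\le1+\epsilon$. Let $G=2md$, and take $\eta$ from Theorem 2. Put $h=\lceil(G/\eta)^c\rceil$ for a sufficiently large absolute constant $c$. Choose a finite set $X$ containing a common point of every $h$ or fewer members of $\mathcal F$.

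A *trace* is a set $\{x\in X:|\ell(x)|\le w\}$ with $\ell$ affine and $w\ge0$. It may be empty. Let $I$ be the finite set of tuples $(A_1,\dots,A_m)$ of traces whose union contains $F\cap X$ for some $F\in\mathcal F$.

For $x\in X$, let $O_x$ consist of the tuples whose union misses $x$. Let $\sigma_x$ assign to each tuple the least $j$ with $x\in A_j$, or 1 if there is none. By (F1), any $v$ tuples divide $X$ into at most $(4mv+1)^d\le(2v+1)^G$ membership patterns. So the maps $\sigma_x$ have growth $G$, and the sets $O_x$ have VC-dimension $O(G\log G)$.

Suppose a distribution $\nu$ on $I$ had $\nu(O_x)>\eta$ for all $x$. By (F4), some $h$ or fewer tuples would meet every $O_x$. The corresponding members of $\mathcal F$ would then have no common point in $X$, which is impossible. By (F3), the list $\mathcal L_0=\{(x,\sigma_x,O_x):x\in X\}$ carries a distribution of omission rate at most $\eta$.

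Fix a tuple $i=(A_1,\dots,A_m)$. Induction using (2) shows that every $(z,\sigma,O)\in\mathcal L_t$ with $i\notin O$ has $z\in K_{\rho^t}(A_{\sigma(i)})$. Take the distribution given by Theorem 2 and one of its $\gamma$-centres $q$. The sets $K_{\rho^d}(A_j)$ together have mass at least $1-\gamma$. Hence, for every tuple in $I$, some $j$ satisfies
$$q\in K_\rho\big(K_{\rho^d}(A_j)\big)\subseteq K_{1+\epsilon}(A_j). \tag{4}$$

Now let $C_1\cup\dots\cup C_m\in\mathcal F$, and suppose $q\notin K_{1+\epsilon}(C_j\cap X)$ for every $j$. By (1), each $C_j\cap X$ is contained in a trace $A_j$ with $q\notin K_{1+\epsilon}(A_j)$; the empty trace is used when $C_j\cap X$ is empty. These traces form a tuple in $I$, contradicting (4).

So $q\in K_{1+\epsilon}(C_j)$ for some $j$. Collecting the positive and the negative coefficients gives $q=p+\tau(p-p')$ with $p,p'\in C_j$ and $0\le\tau\le\epsilon/2$. Thus $q\in C_j^\epsilon$. ∎

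## D The Proof of Theorem 6

The reduction passes through formulas whose variables take binary strings as values. A *literal* says that a variable begins with a given string. A *clause* is a disjunction of literals. The first step selects one of $2^{2^g}$ objects using only $O(g)$ variables.

**Lemma 3.** *Let $H=2^g$. In time $2^{O(H)}$ one can construct, on $2(g+1)$ variables, a family $\mathcal G$ of clauses and clauses $Z_v$ for $v\in\{0,1\}^H$, such that:*

1. *every clause uses each variable at most three times;*
2. *for every $v$, some assignment satisfies $\mathcal G$ and all $Z_{v'}$ with $v'\ne v$;*
3. *no assignment satisfies $\mathcal G$ and all the $Z_v$.*

*Proof.* For $0\le l\le g$, an *$l$-block* is a string of $2^l$ bits, read as an integer $0\le a<A_l=2^{2^l}$. For a concatenation $u$ of $l$-blocks, form $c_l^+(u)$ by replacing each block $a$ with $1^a0$. Form $c_l^-(u)$ by replacing it with $1^{A_l-1-a}0$.

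The variables are $X_l^+$ and $X_l^-$. The *honest assignment* of $v\in\{0,1\}^H$ is $X_l^\pm=c_l^\pm(v)$ for all $l$.

Let $\mathrm{EQ}_l^\pm(u)$ be the literal "$X_l^\pm$ begins with $c_l^\pm(u)$". Level $l$ *accepts* $u$ if both of these literals are true. For an $l$-block $a$, let $\mathrm{NE}_l(u,a)$ be the clause
$$X_l^+\text{ begins with }c_l^+(u)1^{a+1}\quad\text{or}\quad X_l^-\text{ begins with }c_l^-(u)1^{A_l-a}.$$
This clause is false if level $l$ accepts $ua$. It is true in the honest assignment of any $v$ that begins with $ua'$ for an $l$-block $a'\ne a$.

Put $Z_v=\mathrm{NE}_g(\varnothing,v)$, where $\varnothing$ is the empty string. Fix an assignment satisfying every $Z_v$. Then level $g$ accepts no $v$.

We build a clause $C$ that this assignment violates but every honest assignment satisfies. Start with $l=g$ and with $u$ and $C$ empty. We maintain three invariants:

- $C$ is false in the fixed assignment;
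- $C$ is true in the honest assignment of each $v$ that does not begin with $u$;
- $u$ consists of $l$-blocks, $|u|<H$, and level $l$ accepts no extension of $u$ by one $l$-block.

While $l\ge1$, apply the first case that holds. Here $a$ and $a'$ denote $(l-1)$-blocks.

(a) Level $l-1$ accepts some $uaa'$. Add to $C$ the literals of $\mathrm{NE}_{l-1}(u,a)$ and $\mathrm{NE}_{l-1}(ua,a')$, and one false literal among $\mathrm{EQ}_l^\pm(uaa')$. Stop.

(b) Level $l-1$ accepts some $ua$. Add the literals of $\mathrm{NE}_{l-1}(u,a)$, replace $u$ by $ua$, and decrease $l$.

(c) Otherwise, just decrease $l$.

If $l=0$ is reached, add one false literal among $\mathrm{EQ}_0^\pm(u0)$ and one among $\mathrm{EQ}_0^\pm(u1)$.

Cases (b) and (c) preserve the invariants, and the third invariant supplies the required false literals. At either ending, $C$ is false in the fixed assignment and true in every honest assignment. Each variable occurs at most three times.

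Let $\mathcal G$ contain the clause produced by every formal sequence of choices of cases, blocks and signs. There are at most $4\cdot3^g2^H$ such sequences. Truth in the honest assignments does not depend on the fixed assignment, so it holds for all these clauses. This proves the three claims. ∎

**From Clique to clauses.** Take a graph with $V\ge\kappa\ge2$ vertices. Choose the least $g$ with $2^H\ge V$, so that $2^H\le V^2$. Add isolated vertices to make the vertex set $\{0,1\}^H$.

Use $\kappa$ disjoint copies of the variables and of $\mathcal G$. For copies $a<a'$ and every pair $v,v'$ of equal or nonadjacent vertices, add the clause $Z_v^{(a)}\vee Z_{v'}^{(a')}$.

A $\kappa$-clique gives a satisfying assignment by claim 2. Conversely, by claim 3 a satisfying assignment violates some $Z_{v_a}^{(a)}$ in each copy $a$. The vertices $v_a$ then form a clique.

**From strings to reals.** Replace each string variable by five real variables. Replace each clause by all its versions in which literals on the same string variable are placed on distinct real variables. This gives $m=10\kappa(g+1)$ real variables and $V^{O(1)}$ clauses. Each clause uses each real variable at most once.

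Let $n$ be the number of these clauses plus $2m^3$, and put
$$\Gamma=2^n,\qquad D=2m(2m^2+1)^{2m},\qquad \Gamma'=(1+2D)\Gamma,\qquad B=4\Gamma'+3.$$
For a string $\omega$, let $\operatorname{val}(\omega)=\sum_p\omega_pB^{-p}$ and $\operatorname{rad}(\omega)=2B^{-|\omega|-1}$. A real number $z$ satisfies the literal with string $\omega$ *tightly* if $|z-\operatorname{val}(\omega)|\le\operatorname{rad}(\omega)$. It satisfies it *loosely* if $|z-\operatorname{val}(\omega)|\le\Gamma'\operatorname{rad}(\omega)$.

Given a satisfying string assignment, set all five real variables to the value of their string. This satisfies every clause tightly.

Conversely, suppose real values satisfy every clause loosely. We claim that the medians of the groups of five loosely satisfy every original clause. An interval that misses a median misses at least three of the five values. By claim 1, a clause violated by the medians would therefore have a violated version.

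If two strings first differ at a position $p$ present in both, their values differ by at least $(B-2)B^{-p-1}>4\Gamma'B^{-p-1}$. Their loose intervals are then disjoint. So the literal strings that one median satisfies loosely form a chain under the prefix order. Assign the longest of them to the variable, or the empty string if there is none. This satisfies the string formula.

Thus a clique gives a tight solution, and a loose solution gives a clique.

**From reals to regression.** Let $M_0=m$ and $k=2m$, and name the explanatory variables $s_1,\dots,s_m,t_1,\dots,t_m$. The intended model for the real variable $z_j$ is $s_j+z_jt_j$.

For each clause, create a *clause point* with $y=0$. If the clause has a literal $\omega$ on $z_j$, set $t_j=1/\operatorname{rad}(\omega)$ and $s_j=-\operatorname{val}(\omega)/\operatorname{rad}(\omega)$. Otherwise set $t_j=0$ and $s_j=\Gamma'+1$.

Let $\Lambda$ be the least integer exceeding both $2D\Gamma$ and the $\ell_1$-norm of every clause point. For each $j\in[m]$ and $p\in[2m^2]$, create an *anchor* of $j$. It has $t_j=0$, its other coordinates are $\Lambda p,\Lambda p^2,\dots,\Lambda p^{2m-1}$ in a fixed order, and its response is $y=s_j$. There are $n$ points in total.

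Suppose there is a clique. The intended models of a tight solution fit their anchors exactly, and every clause point is fitted within 1 by one of them. So $\mathrm{OPT}\le n$.

Now suppose some solution has cost at most $n2^n\le\Gamma^2$. Then every residual is at most $\Gamma$ in absolute value. For each $j$, some model $F_j$ serves at least $2m$ anchors of $j$. On these anchors, $F_j-s_j$ is a polynomial in $p$ of degree less than $2m$, bounded by $\Gamma$ at $2m$ integers in $[2m^2]$. By Lagrange interpolation, its coefficients are at most $D\Gamma$ in absolute value.

Let $z_j$ be the coefficient of $t_j$ in $F_j$. In absolute value, the constant term of $F_j-(s_j+z_jt_j)$ is at most $D\Gamma$, and its other coefficients are at most $D\Gamma/\Lambda<1/2$. Comparing the coefficients of $s_j$ shows that $F_1,\dots,F_m$ are distinct. So they are all the models of the solution.

At a clause point, $F_j$ differs from $s_j+z_jt_j$ by at most $2D\Gamma$. Hence every clause point has some $j$ with $|s_j+z_jt_j|\le\Gamma'$. The values $z_j$ form a loose solution, and the graph has a clique.

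A $2^n$-approximation therefore decides $\kappa$-Clique. The instance has length $V^{O(1)}$, with an exponent independent of $\kappa$, and
$$M_0+k=30\kappa(g+1)=O(\kappa\log\log V).$$
For fixed $\kappa$ and large $V$, a factor $2^{2^{o(M_0+k)}}$ is at most $V$. The total time would be $O(V^c)$ with $c$ independent of $\kappa$, contradicting (H). ∎

**Remark.** Read the clauses of Lemma 3 as unions of tight slabs in $\mathbb R^{2g+2}$, with $\Gamma'=3$ and $B=15$. Any fewer than $2^{2^g}$ of them have a common point, while their enlargements for $\epsilon\le1$ have none. So, unconditionally, the number $h$ in Theorem 3 is at least $2^{2^g}$ when $d=2g+2$ and $m=6g+6$.
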